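# Decentralized online multi-task classification without knowing the network: optimal mistake bounds and a cube-root price

Claude

*Autonomous unpublished manuscript*

**Abstract** Decentralized multi-task learning is meant to work without prior knowledge, but it has not been clear how many mistakes this costs. We study binary classification on $n$ nodes with arbitrary time-varying links and unrestricted messages. The tasks agree with one hypothesis from a class of Littlestone dimension $L$, except on at most $K$ task–instance pairs. For every schedule of links and task arrivals, we determine up to an absolute constant the optimal number of mistakes for algorithms that know the schedule. We then remove this knowledge. If the tasks are identical ($K=0$), one rule is within a factor 2 of the optimum on every schedule. For general $K$, the best possible factor is at least $\Omega(n^{1/3})$ and at most $O((n\min\{L,\log n\})^{1/3})$. These bounds hold for every class with $1\le L<\infty$ on an infinite domain, so the price is $\Theta(n^{1/3})$ for each such class. The upper bound comes from a new deterministic algorithm that combines slow averaging with a rationed longest-chain rule. Its running time is not polynomial in general. The lower bound covers all randomized algorithms, and also holds for one-dimensional linear tasks related through their variance.

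**Keywords** Decentralized learning · Multi-task learning · Online learning · Mistake bounds

## 1 Introduction

Online multi-task learning predicts the labels of several data streams while transferring information between them. In its decentralized form, the examples arrive at different nodes, and each node talks only to its neighbors. Zhang et al. (2018) proposed that every node should be able to serve every task. Their algorithm shares updates through a task relationship matrix and then averages models over the network. They proved a regret bound for a fixed matrix on a static connected network, and stressed that the method needs no prior knowledge.

Such a bound does not say how close an algorithm is to the best performance possible on the network at hand. Links fail, the network splits and reconnects, and nodes may receive no data for long periods. We call the links, together with the allocation of tasks to nodes, the *schedule*. Can an algorithm that knows nothing about the schedule do as well as one designed for it?

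The difficulty comes from the way tasks are related. A surprising label may be a property of all tasks, or a peculiarity of one. If nodes accept it quickly, one peculiar example can mislead many nodes at once. If they wait for confirmation, every isolated part of the network pays for that confirmation separately. A node cannot tell which risk it faces, because this depends on events that it has not yet heard of.

We make two contributions. The first is a benchmark for every schedule. Order the predictions by whether information can travel from one to another. Let $\alpha_L$ be the largest number of predictions covered by $L$ antichains of this order. For tasks that deviate from a common hypothesis on at most $K$ pairs, the optimal number of mistakes is
$$\Theta(\alpha_L+\beta_K),$$
where $\beta_K$ is an analogous quantity computed task by task. For identical tasks, adopting the neighbor's model with the most updates is within a factor 2 of optimal.

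The second and main contribution is the price of not knowing the schedule when tasks are related but not identical. For every class with $1\le L<\infty$ and every $n\ge2$,
$$\frac{n^{1/3}}{132}\ \le\ \text{best possible ratio to the optimum}\ \le\ C\big(n\min\{L,\log n\}\big)^{1/3},\tag{1}$$
where $C$ is an absolute constant. Learning the shared hypothesis separately at each node can lose a factor of order $n$. To our knowledge, no sublinear ratio valid on all schedules was previously known.

Section 2 gives the model and the algorithms, and Sect. 3 analyzes them. Section 4 treats linear classifiers and unknown relationships. Section 5 discusses earlier work. Proofs are in the appendices.

**Notations:** There are $n$ nodes and $m$ tasks. The letters $e,f$ denote prediction events and $j$ denotes a task. The height of a partially ordered set is the size of its longest chain.

## 2 Decentralized multi-task classification by gated longest chains

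### 2.1 Problem formulation

In each round, every node first composes a message of any size, which is delivered to its current neighbors. A node learns of a link only by receiving a message over it. Some nodes then receive one task index and one instance, predict a label in $\{-1,+1\}$, and see the true label.

A *schedule* fixes finitely many rounds, the undirected links of each round, and which node receives which task in each round. Each such arrival is an *event*. The adversary chooses the instances and labels. It may also leave an event blank, in which case no prediction is needed.

We write $f\prec e$, and say that $f$ is *visible* at $e$, if messages or local memory can carry the outcome of $f$ to the prediction at $e$. This is the causal order of Lamport (1978). Let $P$ be the ordered set of events, and let $P_j$ consist of the events of task $j$.

Fix a class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ on an infinite domain, with Littlestone dimension $1\le L<\infty$. Task $j$ is labeled by a function $h_j$.

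**Assumption 1** ($K$-related tasks) There is an $h\in\mathcal H$ with
$$\sum_{j=1}^m\big|\{x:h_j(x)\ne h(x)\}\big|\le K .$$

This is the Hamming-distance version of the bound on task variance used by Zhang et al. (2018). We return to their Euclidean version in Sect. 4.

An *informed* algorithm knows the whole schedule, but not the instances or labels. An *oblivious* algorithm does not know the schedule. Both may use $\mathcal H,n,m,K$, node identities, a clock and shared randomness.

Let $\mathrm{OPT}(P,K)$ be the infimum, over informed algorithms, of the worst-case expected total number of mistakes under Assumption 1. The *ratio* of an oblivious algorithm is the supremum, over $m$, $K$ and nonempty schedules on $n$ nodes, of its worst-case expected number of mistakes divided by $\mathrm{OPT}(P,K)$.

For $S\subseteq P$, define
$$\alpha_k(S)=\max\{|S'|:S'\subseteq S\text{ has height at most }k\},\qquad
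\beta_K=\max_{k_1+\dots+k_m\le K}\sum_j\alpha_{k_j}(P_j),$$
where the $k_j$ are nonnegative integers. We abbreviate $\alpha_k=\alpha_k(P)$. A set of height $k$ splits into $k$ antichains. Keeping the $L$ largest shows that
$$\alpha_k\le (k/L)\,\alpha_L\qquad(k\ge L).\tag{2}$$

We use three published facts.

- **(F1)** (Littlestone 1988) There is a complete binary tree of depth $L$, with instances at its internal vertices and labels on its edges, such that every root-to-leaf path is consistent with some $h\in\mathcal H$.
- **(F2)** (Littlestone 1988) There is a map from lists $s$ of examples to classifiers $A(s)$ with the following property. Call $s$ a *mistake list* if each entry is misclassified by $A$ applied to the preceding entries. Every mistake list consistent with some $h\in\mathcal H$ has length at most $L$.
- **(F3)** (Greene and Kleitman 1976) Every finite ordered set $P$ has a partition into chains $C$ with $\sum_C\min\{|C|,L\}=\alpha_L(P)$.

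### 2.2 Node update

Nodes work with *pools*, which can be averaged and which tolerate exceptions. A pool $\pi$ is a finitely supported nonnegative weighting of mistake lists, with total weight $|\pi|$. It predicts by the weighted majority of the classifiers $A(s)$, breaking ties toward $+1$. The initial pool $\pi_0$ puts weight 1 on the empty list.

The example at an event $e$ defines a linear update $U_e$. A list $s$ whose classifier is correct keeps its weight. Otherwise, a quarter of its weight stays on $s$, a quarter moves to $s$ extended by the example, and the remaining half is discarded. This is a branching form of weighted majority (Littlestone and Warmuth 1994).

### 2.3 Communication between nodes

Our first algorithm copies models instead of averaging them.

**Algorithm 1** Longest chain (LC)

1. Each node holds a list $s$, initially empty.
2. In each round it sends $s$, and keeps a longest list among its own and those received.
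3. It predicts with $A(s)$. After a mistake it appends the example to $s$.

LC is fragile, since a single exceptional example can enter everybody's list. Our second algorithm therefore keeps two predictors. A slow predictor advances only after averaging many mistakes. A fast predictor follows a longest chain, but each link of that chain must be paid for by $\rho$ mistakes of the slow predictor. When a chain is abandoned, its payments become available again.

Set $q=6/5$ and
$$\lambda=1+\big\lceil\log_q(60\min\{3^L,7n^2\})\big\rceil,\qquad
\rho=\big\lceil(n/\lambda^2)^{1/3}\big\rceil,\qquad V=\rho^2\lambda .$$
For $n\ge2$ we have $\lambda=O(\min\{L,\log n\})$.

Mistakes are of three types: *slow*, *fast* and *solo*. Slow and fast mistakes carry a *stage* $k\in\{0,1,\dots\}$. The fast mistakes of each stage form a tree under a formal root $0$, which has depth 0 and pool $\pi_0$. Let $N_e$ be the number of fast mistakes, of all stages, visible at $e$, and put $N_0=0$.

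**Algorithm 2** Gated longest chain (GLC)

Nodes record every mistake and forward all records they know. At an event $e$, the node applies the first applicable rule.

1. If a visible mistake has the same task and instance, predict its label.
2. If this node has already made $L$ slow or fast mistakes, predict with its private pool, initially $\pi_0$. After a mistake, apply $U_e$ to that pool. The mistake is *solo*.
3. Otherwise, let $k$ be the least stage with fewer than $V$ visible slow mistakes, and let $F$ be their number. Let $p$ be a deepest visible fast mistake of stage $k$, or the root if there is none. Let $\ell$ be its depth.

   (a) If $F<\rho(\ell+1)$, predict with the pool $\sigma_e$. For $k=0$ this is $\pi_0$. For $k\ge1$ it is the average of $U_f\sigma_f$ over the visible slow mistakes $f$ of stage $k-1$. A mistake is *slow* and has stage $k$.

   (b) If $F\ge\rho(\ell+1)$, predict with
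   $$\mu_e=\tfrac9{10}\pi_p+\tfrac1{20}\pi_0+\tfrac1{20}\,\frac{\sum_f\omega_f\pi_f}{\sum_f\omega_f},\qquad \omega_f=q^{(N_f-N_e)/n},\tag{3}$$
   where $f$ ranges over $0$ and the visible fast mistakes of all stages. A mistake is *fast*. It has stage $k$, parent $p$, depth $\ell+1$ and pool $\pi_e=U_e\mu_e/|U_e\mu_e|$.

GLC is deterministic and uses only $\mathcal H$ and $n$. The last term of (3) lets the fast predictor recover what was learned on abandoned chains.

## 3 Theoretical analysis

### 3.1 Proof setup

Fix $h\in\mathcal H$. An example is *clean* if its label agrees with $h$, and *noisy* otherwise. Let $H$ be the number of mistakes that the algorithm makes on noisy examples. Define the linear functional
$$\Gamma(\pi)=\sum_{s\text{ with all entries clean}}3^{|s|}\pi(s).$$

**Lemma 1** *We have $\Gamma(\pi_0)=1$ and $\Gamma(\pi)\le3^L|\pi|$. If $\pi$ errs at $e$, then $|U_e\pi|\le\frac34|\pi|$. Moreover, $\Gamma(U_e\pi)\ge\Gamma(\pi)$ if $e$ is clean, and $\Gamma(U_e\pi)\ge\frac14\Gamma(\pi)$ in any case. Consequently, a single pool that starts at $\pi_0$ and is updated on its own mistakes makes at most $4L+5\nu$ mistakes, where $\nu$ of them are noisy.*

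Rule 1 of GLC controls $H$. Under Assumption 1 this rule never errs, and the mistakes on one task–instance pair form an antichain. If task $j$ has $k_j$ exceptions, its noisy mistakes therefore have height at most $k_j$. Thus any algorithm that uses Rule 1 satisfies
$$H\le\beta_K .\tag{4}$$

### 3.2 The optimum on every schedule

**Theorem 2** *Let $K=0$. On every schedule and every set $S$ of events, LC makes at most $\alpha_L(S)$ mistakes in $S$. For every informed algorithm, some data force at least $\alpha_L(S)/2$ expected mistakes in $S$.*

**Theorem 3** *For every schedule and every $K$,*
$$\tfrac12\max\{\alpha_L,\beta_K\}\ \le\ \mathrm{OPT}(P,K)\ \le\ 4\alpha_L+5\beta_K .$$

**Remark:** (1) Theorem 2 holds for all $S$ at once. With identical tasks, no group of nodes gives up more than a factor 2 for the sake of the others.

(2) If the targets are unrelated members of $\mathcal H$, one copy of LC per task is within a factor 2 of optimal, by the same proof applied task by task. On a static network of diameter $D\geq1$, with one example per task and round, it makes at most $mDL$ mistakes.

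(3) Suppose that every node receives an example in each of at least $L$ rounds, as in the main protocol of Zhang et al. (2018). Then $\alpha_L=nL$. Rule 1 together with one private pool per node makes at most $4nL+5\beta_K\le18\,\mathrm{OPT}$ mistakes, whatever the links are. The price in (1) arises when nodes can be idle.

### 3.3 Mistake bound without knowledge of the schedule

The next three lemmas hold for arbitrary labels and every fixed $h\in\mathcal H$, with or without Rule 1. The first concerns the slow predictor.

**Lemma 4** *Every slow or fast mistake has stage at most $4L+5H/V$.*

For a fast mistake or the root, define the potential
$$\phi(f)=\log_q\Gamma(\pi_f)+N_f/n .$$
In particular $\phi(0)=0$. For a slow or fast mistake $e$, let $\psi(e)$ be the maximum of $\phi$ over the root and all fast mistakes $f\preceq e$.

**Lemma 5** *We have $0\le\psi\le8L$. If $e$ is a fast mistake with parent $p$, then*

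*(a) $\phi(e)\ge\phi(p)+1$ if $e$ is clean, and $\phi(e)\ge\phi(p)-7$ if $e$ is noisy;*

*(b) $\phi(e)\ge\psi(e)-(\lambda-1)$.*

Hence a long stretch of a fast chain either sees the best known potential rise, or contains many noisy examples. This gives the central combinatorial statement.

**Lemma 6** *After removing at most $9\rho H$ slow mistakes, the remaining slow and fast mistakes have height at most $143\rho\lambda L+55H/\rho$.*

Combining Lemma 6 with Rule 2 gives the upper bound in (1).

**Theorem 7** *There is an absolute constant $C$ such that, for $n\ge2$, on every schedule and all $K$-related tasks, GLC makes at most*
$$C\big(n\min\{L,\log n\}\big)^{1/3}\,\mathrm{OPT}(P,K)$$
*mistakes.*

### 3.4 Lower bounds

**Theorem 8** *Let $n\ge2$, $T=\lfloor(n/2)^{1/3}\rfloor$, $m=n$ and $K=LT^2$. For every randomized oblivious algorithm, there are a schedule with $\mathrm{OPT}(P,K)\le13LT^2$ and $K$-related data on which it makes at least $LT^3/4$ expected mistakes. Its ratio is therefore at least $n^{1/3}/132$.*

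The proof uses time-varying links. A polynomial price remains when only the allocation of examples is unknown.

**Proposition 9** *Let $\mathcal H$ consist of the functions with at most one positive point. For every integer $T\ge1$, there is a static connected network with at most $4T^4$ nodes on which every algorithm that knows the network, but not the allocation, has ratio at least $T/18$.*

**Remark:** (1) Theorems 7 and 8 prove (1). For each fixed class the price is $\Theta(n^{1/3})$. Uniformly over classes, it is determined up to a factor $O((\log n)^{1/3})$.

(2) Both quantities in Theorem 8 grow linearly in $L$. The price cannot be absorbed into an additive cost that depends only on the size of the network.

## 4 Unknown relationships and linear classifiers

GLC can also choose between hypotheses about how the tasks are related. Let $\Theta$ be a finite set of at least two deterministic oblivious algorithms, and let $M_\theta$ be the number of mistakes of $\theta$ on the given data.

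**Corollary 10** *Let $n\geq2$ and $L=\lceil\log_2|\Theta|\rceil$. On every schedule and arbitrary data, one oblivious algorithm makes*
$$O\big((n\min\{L,\log n\})^{1/3}\big)\cdot\big(\alpha_L+\min_\theta M_\theta\big)$$
*mistakes. An informed algorithm makes at most $4\alpha_L+5\min_\theta M_\theta$ mistakes.*

For example, $\theta$ can range over the assignments of tasks to clusters, with one copy of LC per cluster.

Now consider the fixed relationship matrix of Zhang et al. (2018), due to Cavallanti et al. (2010). Its squared norm is
$$m\|\bar{\mathbf w}\|^2+(1+b)\sum_j\|\mathbf w^j-\bar{\mathbf w}\|^2,$$
where $\bar{\mathbf w}$ is the mean of the task vectors. Bounding it amounts to bounding a common vector and the deviations from it. Accordingly, the *linear model* with parameters $(d,a,K)$, $a\geq1$, consists of the data in $\mathbb R^d$ for which there are $\mathbf u,\mathbf w^1,\dots,\mathbf w^m$ with
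$$\|\mathbf x\|\le1,\qquad y\langle\mathbf w^j,\mathbf x\rangle\ge1,\qquad\|\mathbf u\|\le a,\qquad\sum_j\|\mathbf w^j-\mathbf u\|^2\le K .$$

**Corollary 11** *In the linear model, both bounds of Corollary 10 hold with $L=\lceil d\log_2(1+4a)\rceil$ and with $\beta_{4K}$ in place of $\min_\theta M_\theta$. Already for $d=a=1$ and a suitable $K$, every oblivious algorithm has ratio $\Omega(n^{1/3})$ to the informed optimum of this model.*

We do not claim that $\alpha_L+\beta_{4K}$ is the optimum of the linear model for all parameters.

## 5 Related work and conclusion

Online multi-task learning with a relationship matrix goes back to Cavallanti et al. (2010). Cesa-Bianchi et al. (2022) obtained optimal centralized regret in terms of task variance. Zhang et al. (2018) and Achddou et al. (2024) gave decentralized regret bounds on fixed networks.

For delayed feedback, running separate learners on chains is due to Weinberger and Ordentlich (2002) and Joulani et al. (2013). The closest work to Theorem 3 is that of Gatmiry and Schneider (2024). They study regret for a known visibility graph, distribute the losses over its chains, and obtain tight bounds for transitive graphs. Our informed algorithm follows the chain idea, with (F3) choosing the chains.

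Hsieh et al. (2022) adapt to unknown multi-agent delays. Their bounds depend on the amount of unavailable feedback, and become linear in the horizon when the network splits into two active halves. Van der Hoeven et al. (2022) adapt to the active parts of a given graph. Cesa-Bianchi et al. (2020) show that agents with a restricted, network-oblivious interface can suffer linear regret. Theorem 8 places no restriction on the messages or on the algorithm.

Several ingredients of our algorithms have predecessors. Dekel et al. (2010) let nodes adopt the predictor with more updates, for independent and identically distributed data. The same rule underlies longest-chain consensus (Nakamoto 2008). Keeping light records usable after their chain is abandoned resembles the fruits of Pass and Shi (2017). The mixture (3) adapts the mixing of past posteriors of Bousquet and Warmuth (2002). The gate, its analysis in Lemma 6, and the construction for Theorem 8 are the new parts.

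In conclusion, ignorance of the schedule costs at most a factor 2 for identical or unrelated tasks. For partially related tasks it costs the cube root of the number of nodes. Three questions remain open: whether the logarithm in (1) is needed, which exponent in $[1/4,1/3]$ is correct for known static networks, and whether GLC has an efficient version for large-margin classifiers with short messages.

## Appendix A: Proof for Lemma 1

The bound $\Gamma(\pi)\le3^L|\pi|$ follows from (F2). If $\pi$ errs, the erring lists carry at least half of its weight, and half of their weight is discarded. Every list keeps at least a quarter of its weight, so $\Gamma(U_e\pi)\ge\Gamma(\pi)/4$. For a clean example, the contribution of an erring clean list is multiplied by $\frac14+\frac34=1$.

After $k$ mistakes, of which $\nu$ are noisy,
$$4^{-\nu}\le3^L(3/4)^k .\tag{5}$$
Since $\log_{4/3}3<4$ and $\log_{4/3}4<5$, this gives $k\le4L+5\nu$. ∎

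## Appendix B: Proof for Theorems 2 and 3

*Theorem 2, upper bound.* Every list in LC is a clean mistake list. At a mistake, its length before the update is therefore in $\{0,\dots,L-1\}$. If $f\prec e$ and $f$ is a mistake, the list used at $e$ is longer than the list used at $f$. So the mistakes have height at most $L$.

*Theorem 2, lower bound.* Take $S'\subseteq S$ of height at most $L$ and size $\alpha_L(S)$. The level of $e\in S'$ is the size of the longest chain in $S'$ ending at $e$. Draw a uniformly random path $(x_1,y_1),\dots,(x_L,y_L)$ in the tree of (F1). Give $(x_i,y_i)$ to the events of level $i$, and leave all other events blank.

An event of level $i$ sees only lower levels and the instance $x_i$. All of this is determined by $y_1,\dots,y_{i-1}$, so the event errs with probability $1/2$. Some fixed path then forces at least $|S'|/2$ expected mistakes.

*Theorem 3, lower bound.* Theorem 2 gives $\alpha_L/2$. Next, choose $k_j$ and sets $S_j\subseteq P_j$ attaining $\beta_K$, and distinct instances $x_1,x_2,\dots$. Give the events of level $i$ in $S_j$ the example $(x_i,y_{j,i})$, with independent uniform labels $y_{j,i}$. Leave the other events blank. Changing any fixed $h\in\mathcal H$ on at most $k_j$ points realizes task $j$. Each selected event errs with probability $1/2$, which gives $\beta_K/2$.

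*Theorem 3, upper bound.* Take the partition from (F3). Use Rule 1, and otherwise predict with one pool per chain. If $H_C$ noisy mistakes occur on the chain $C$, Lemma 1 bounds its mistakes by
$$\min\{|C|,4L+5H_C\}\le4\min\{|C|,L\}+5H_C .$$
Summing gives $4\alpha_L+5H$, and (4) finishes the proof. ∎

## Appendix C: Proof for Lemma 4

Let $H_i$ be the total number of noisy slow mistakes of stage $i$. The pool $\sigma_e$ is defined at every event that reaches Rule 3, even when it is not used. We claim that at stage $k$,
$$|\sigma_e|\le(3/4)^k,\qquad\Gamma(\sigma_e)\ge4^{-(H_0+\dots+H_{k-1})/V}.$$

This is clear for $k=0$. For $k\ge1$, the pool $\sigma_e$ averages at least $V$ pools $U_f\sigma_f$, and each $\sigma_f$ erred at $f$. This gives the first inequality.

The noisy fraction $\epsilon$ of these events is at most $H_{k-1}/V$. By Lemma 1 and linearity, the inductive lower bound on $\Gamma$ is multiplied by at least $1-\frac34\epsilon$. By convexity, $1-\frac34\epsilon\ge4^{-\epsilon}$ on $[0,1]$, which gives the second inequality.

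Hence (5) holds with $\nu=H/V$, and $k\le4L+5H/V$. ∎

## Appendix D: Proof for Lemma 5

The pools $\pi_f$ and $\mu_e$ have total weight 1. By Rule 2 there are at most $nL$ fast mistakes. Thus $\phi(f)\le L\log_q3+L\le8L$, and $\psi\ge\phi(0)=0$.

Let $e$ be a fast mistake. By Lemma 1, $\Gamma(\pi_e)\ge\frac43\Gamma(\mu_e)$ if $e$ is clean, and $\Gamma(\pi_e)\ge\frac13\Gamma(\mu_e)$ in any case.

(a) We have $\Gamma(\mu_e)\ge\frac9{10}\Gamma(\pi_p)$ and $N_e\ge N_p$. The claim follows from $\frac43\cdot\frac9{10}=q$ and $\frac13\cdot\frac9{10}\ge q^{-7}$.

(b) Let $f$ be the root or a visible fast mistake. The second term of (3) gives
$$\Gamma(\pi_e)\ge\frac1{60}\ge\frac{\Gamma(\pi_f)}{60\cdot3^L}.$$
Since $N_e\ge N_f$, we get $\phi(e)\ge\phi(f)-\log_q(60\cdot3^L)$.

Next we bound the normalizing sum in (3). The visible fast mistakes of one node form a chain, so their values of $N$ are distinct and smaller than $N_e$. The sum is therefore at most
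$$1+n\sum_{t\ge1}q^{-t/n}\le1+\frac{n^2}{\ln q}\le7n^2 .$$
The third term of (3) now gives
$$\Gamma(\pi_e)\ge\frac{q^{(N_f-N_e)/n}\,\Gamma(\pi_f)}{60\cdot7n^2},$$
that is, $\phi(e)\ge\phi(f)-\log_q(60\cdot7n^2)$. Taking the better of the two bounds and maximizing over $f$ proves (b). ∎

## Appendix E: Proof for Lemma 6

**Cells.** The *cell* of a slow or fast mistake $e$ is the pair consisting of its stage and $\lfloor\psi(e)\rfloor$. Both coordinates are nondecreasing along $\prec$. Hence a slow or fast mistake lying between two members of a cell belongs to that cell. By Lemmas 4 and 5, a chain meets at most
$$(4L+5H/V)+8L+1\le13L+5H/V\tag{6}$$
cells. By Lemma 5(b), the potentials of two fast mistakes in one cell differ by less than $\lambda$.

**Settled mistakes.** Put $Q=9\lambda$. Call a fast mistake $f$ *settled* if it has a descendant exactly $Q$ generations below it in the same cell.

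For each settled $f$, choose a path to such a descendant, and exclude $f$ itself from the path. If $\nu$ of the $Q$ events on the path are noisy, Lemma 5(a) gives $Q-8\nu<\lambda$. So $\nu>\lambda$.

Consider the settled mistakes whose depths lie in one residue class modulo $Q$. Their paths are pairwise disjoint:

- different stages have different trees;
- different vertices of equal depth have disjoint subtrees;
- different depths in the residue class give disjoint ranges of depth.

Each residue class thus contains at most $H/\lambda$ settled mistakes, and there are at most $QH/\lambda=9H$ in total.

**Deposits.** Assign to each fast mistake $f$ a *deposit*: $\rho$ slow mistakes of its stage that are visible at $f$ and lie in no deposit of an ancestor of $f$. This is possible by induction on depth. If $f$ has depth $\ell+1$, Rule 3(b) guarantees at least $\rho(\ell+1)$ visible slow mistakes of its stage, and its ancestors use only $\rho\ell$. Deposits on different branches may overlap.

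Remove all slow mistakes that lie in the deposit of a settled mistake. At most $9\rho H$ are removed.

**Height within a cell.** Let $e$ be a slow mistake in a cell $c$. Let $f_1,\dots,f_\ell=p$ be the path from the root to the vertex chosen at $e$ in Rule 3; it is empty if $\ell=0$. The deposits along this path are disjoint and visible at $e$. Since Rule 3(a) applied, fewer than $\rho$ visible slow mistakes of this stage lie outside them.

Suppose that the deposit of $f_i$ contains a remaining slow mistake $e'$ of the cell $c$. Then $f_i$ is not settled. Also
$$e'\prec f_i\prec\dots\prec f_\ell\prec e,$$
so $f_i,\dots,f_\ell$ all belong to $c$. It follows that $i>\ell-Q$.

Therefore $e$ sees fewer than $\rho(Q+1)$ remaining slow mistakes of $c$. The remaining slow mistakes of $c$ have height at most $\rho(Q+1)\le10\rho\lambda$.

Along a chain of fast mistakes of one stage, depth strictly increases. Depth is below $V/\rho=\rho\lambda$, because Rule 3(b) requires $\rho(\ell+1)\le F<V$.

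A chain thus contains at most $11\rho\lambda$ remaining mistakes of each cell. Multiplying by (6) and using $V=\rho^2\lambda$ gives height at most $143\rho\lambda L+55H/\rho$. ∎

## Appendix F: Proof for Theorem 7

Let $M_1$ be the number of slow and fast mistakes. Lemma 6 and (2) give
$$M_1\le9\rho H+143\rho\lambda\,\alpha_L+\frac{55H\alpha_L}{\rho L}.$$
Rule 2 gives $M_1\le nL$. For nonnegative numbers, $\min\{x,y+z\}\le y+\sqrt{xz}$. Hence
$$M_1\le9\rho H+143\rho\lambda\,\alpha_L+\sqrt{55nH\alpha_L/\rho}\le\big(143\rho\lambda+4\sqrt{n/\rho}\big)(\alpha_L+H).$$

At most $M_1/L$ nodes ever use Rule 2. By Lemma 1 they make at most $4M_1+5H$ solo mistakes. If Rule 1 never errs or is omitted, the total number of mistakes is therefore $M\le5M_1+5H$.

Our choice of $\rho$ gives $\sqrt{n/\rho}\le(n\lambda)^{1/3}$ and $\rho\lambda\le(n\lambda)^{1/3}+\lambda$. Since $\lambda=O(\log n)$, we also have $\lambda=O((n\lambda)^{1/3})$. Thus
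$$M=O\big((n\lambda)^{1/3}\big)\,(\alpha_L+H).\tag{7}$$

Under Assumption 1, Rule 1 never errs. By (4) and Theorem 3, $\alpha_L+H\le\alpha_L+\beta_K\le4\,\mathrm{OPT}(P,K)$. ∎

## Appendix G: Proof for Theorem 8

Node $i$ only ever receives task $i$. There are $L$ phases. Each begins with a round in which all nodes are linked and no example arrives, and continues for $T$ more rounds, numbered $1,\dots,T$. All events of a phase have the same instance.

**One phase.** The phase is determined by a word $y_1,\dots,y_T\in\{-1,+1\}$. For a sign $\tau$, a *branch of type $(t,\tau)$* has one event in every round $s<t$ with $y_s=\tau$. All its events have label $\tau$. A branch may be empty.

Let $\tau^*$ be a most frequent sign in the word. The phase consists of the following disjoint branches:

- for each $s\le T$, one *feeder* $B_s$ of type $(s,-y_s)$;
- $T^2$ *main branches* of type $(T+1,\tau^*)$.

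The feeders have at most $T(T-1)/2$ events in total, so the phase has at most $2T^3\le n$ events. Place them on distinct nodes by a uniformly random injection, independently of earlier phases.

In round $s$, the node of each event of that round is linked to two nodes, when they exist. One hosts the previous event of its own branch. The other hosts the last event of $B_s$. There are no other links.

**What an event knows.** A node has links in the round of its event, and in at most one later round of the phase. In that later round, it composes its message before receiving anything. So information reaches events only along their own branches and from the designated feeders.

The past of an event of round $s$, within the phase, consequently consists of:

- one branch of type $(s,+1)$;
- one branch of type $(s,-1)$;
- the feeders $B_1,\dots,B_{s-1}$.

One of the first two is the beginning of its own branch, and the other is $B_s$. The event cannot tell which is which. The times, labels and messages of this past are determined by $y_1,\dots,y_{s-1}$, the hosting nodes, the earlier phases and the algorithm's random bits. The hosts of the event and of its past form a uniformly random injection, whatever $y_s,\dots,y_T$ are.

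Hence all events of round $s$ predict $+1$ with the same probability, and this probability does not depend on $y_s,\dots,y_T$. Here we average over the placements and the random bits. Choose the letters successively, taking $y_s$ to be a label predicted with probability at most $1/2$.

Every event then errs with probability at least $1/2$. The main branches have at least $T^3/2$ events, so the phase causes at least $T^3/4$ expected mistakes.

**All phases.** The first phase uses the root of the tree in (F1) as its instance. After each phase, follow the edge labeled $\tau^*$. Let $h$ be consistent with the resulting path.

The instances on this path are distinct, and each task has at most one event per phase, so the labels define functions $h_j$. Only feeder events can disagree with $h$. The tasks are therefore $LT^2$-related. Some fixed choice of the placements gives at least $LT^3/4$ expected mistakes.

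**The optimum.** Events of different phases are comparable, and each phase is covered by $T^2+T$ chains. Thus $\alpha_L\le2LT^2$. Each $P_j$ is a chain, so $\beta_K\le K=LT^2$. Theorem 3 gives $\mathrm{OPT}\le13LT^2$.

The ratio is at least $T/52$, and $T\ge\frac12(n/2)^{1/3}$. ∎

## Appendix H: Proof for Proposition 9

Take $T^2$ cliques with $2T^2$ nodes each, and join each to a common center by a path of $T$ edges. Node $i$ has task $i$, and $K=T^2$. The class has $L=1$.

There are at most $T$ episodes, separated by enough idle rounds for everything to become visible. Each episode uses a new instance $x$ and a fresh uniformly random ordering of every clique.

For a clique $c$ and $t\le T$, suppose that its first $t-1$ nodes receive $(x,+1)$ in rounds $1,\dots,t-1$ of the episode. Let $p_{c,t}$ be the probability that its $t$-th node predicts $+1$ on $x$ in round $t$. Other cliques are too far away to affect this probability during the episode.

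If all $p_{c,t}\le1/2$, run these $T$ positive examples in every clique and stop. This causes at least $T^3/2$ expected mistakes. Take $h$ to be positive only at this $x$.

Otherwise, choose $c,t$ with $p_{c,t}>1/2$. Run the first $t-1$ positive examples in $c$ alone. In round $t$, give $(x,-1)$ to the next $T^2$ nodes of $c$. By symmetry of the ordering, each errs with probability above $1/2$. Then start the next episode. If all $T$ episodes are of this kind, there are again at least $T^3/2$ expected mistakes, and we take $h\equiv-1$.

In both cases there are at most $T^2$ exceptions, $\alpha_1\le T^2$, and $\beta_K\le T^2$. So $\mathrm{OPT}\le9T^2$. Fixing suitable orderings gives ratio at least $T/18$. ∎

## Appendix I: Proof for Corollaries 10 and 11

*Corollary 10.* Simulate all algorithms in $\Theta$, and regard the vector of their predictions at an event as its instance. The coordinate functions form a class of at most $2^L$ hypotheses, so the halving algorithm satisfies (F2) with this $L$. For the coordinate $\theta$ we have $H\le M_\theta$.

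Run GLC without Rule 1 and apply (7). For the informed bound, use the algorithm of Appendix B without Rule 1. Neither argument uses (F1).

*Corollary 11.* Let $\Theta$ be a $\frac12$-net of the ball of radius $a$, of size at most $(1+4a)^d$. Algorithm $\theta$ runs one copy of LC per task. Its base learner is the Perceptron started at $\theta$, with step size $\frac12$.

Choose $\theta$ with $\|\theta-\mathbf u\|\le\frac12$. Then $\theta+\mathbf w^j-\mathbf u$ has margin at least $\frac12$ on task $j$. Each Perceptron update decreases the squared distance to this vector by at least $\frac12-\frac14=\frac14$. Mistake lists for task $j$ therefore have length at most $4\|\mathbf w^j-\mathbf u\|^2$. The argument of Theorem 2 gives $M_\theta\le\beta_{4K}$, and Corollary 10 applies.

For the lower bound, use one phase of Appendix G with $\mathbf x=1$ and $\mathbf u=\tau^*$. Let $\mathbf w^j$ be the label given to task $j$, or $\tau^*$ if the task has no event. These data lie in the linear model with $d=a=1$ and $K=2T^2$, and they force $T^3/4$ expected mistakes. On the same schedule, the informed algorithm makes at most $4\alpha_3+5\beta_{8T^2}\le64T^2$ mistakes on all data of the model. ∎
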